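# Eigenvalue Decay from Endpoint Behavior for Dot-Product Kernels: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The functions that a kernel can represent are determined by the spectrum of its integral operator. For dot-product kernels on the sphere, Bietti and Bach showed that the decay of this spectrum can be read from the behavior of the kernel function at $\pm1$, and deduced that deep and shallow ReLU kernels have the same decay. We give a one-page proof of their theorem. It uses only two facts about Legendre polynomials: Rodrigues' formula and the bound $|P_k|\le 1$. A single integration-by-parts identity reduces the leading term to a Beta integral and the remainder to dominated convergence. No hypergeometric summation or cancellation of higher-order terms is needed, and the extra hypothesis on those terms in the original proof disappears.

## 1 Introduction

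How much a wide neural network can approximate in a kernel regime is a question about eigenvalues. With inputs on the sphere $\mathbb S^{d-1}$, fully-connected networks give kernels of the form $\kappa(x^\top y)$, which have one eigenvalue $\mu_k$ for each frequency $k$. The main theorem of Bietti and Bach (2021) states that singularities of order $\nu$ at the endpoints of $[-1,1]$ produce eigenvalues of order $k^{-d-2\nu+1}$. Adding ReLU layers leaves $\nu$ unchanged, so it leaves the decay unchanged too.

Their proof has three parts. First, integration by parts with Legendre's differential equation gives the bound $O(k^{-d-2\nu+3})$, which is too large by a factor $k^2$. Second, the coefficients of $(1-t^2)^\nu$ are evaluated through a ${}_3F_2$ series and Watson's summation theorem. Third, to recover the lost factor $k^2$, all singular terms up to order $\nu+1$ are cancelled, including those that the cancellation itself creates. This last part needs an additional hypothesis, so the result they prove (their Theorem 7) is narrower than the simplified statement in their main text (their Theorem 1).

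We prove the wider statement, by a shorter argument. Rodrigues' formula lets us move any number $n\le k$ of derivatives from the Legendre polynomial onto the function it is integrated against. With $n=k$, the coefficients of $(1-t)^\nu$ become a Beta integral. With $n$ large but fixed, the function left in place of the Legendre polynomial is damped outside a distance $k^{-2}$ from the endpoints, as a three-term recurrence shows. Taking absolute values then costs no power of $k$, so only the leading singularity at each endpoint has to be subtracted.

**Related work.** Decays for two-layer ReLU kernels were found by Bach (2017) and Bietti and Mairal (2019). Chen and Xu (2021) identified the function space of the deep tangent kernel by complex analysis of Taylor coefficients. Holzmüller and Schölpple (2026) treat other activations with a variant of the Bietti–Bach theorem.

Closely related results exist in approximation theory. Sidi (2009) derives complete expansions of Legendre coefficients ($d=3$) from complete endpoint expansions. Wang (2025) obtains the leading term of the Jacobi coefficients of $(1\mp t)^\nu$ times an analytic function, using hypergeometric identities. The works closest in method are Xiang and Liu (2020) and Xiang (2020), which give sharp upper bounds for explicit algebraic and logarithmic singularities. They also integrate by parts with Rodrigues' formula, and then use Hilb's Bessel approximation and van der Corput lemmas. Sluchak (2026) reviews the bounds that a single integration by parts gives.

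The individual ingredients of our proof are classical. Subtracting a model singularity is Darboux's method, which Bietti and Bach also follow. Passing a little-$o$ remainder directly to the coefficients is the idea behind the transfer theorems of Flajolet and Odlyzko (1990) for power series. Lemma 3 below is a weak form of a standard estimate (Szegő, 1975, Theorem 7.32.2), and its recurrence is a form of Gegenbauer's differential equation. Lemma 4 is a tabulated integral (Gradshteyn and Ryzhik, 2007, 7.311.3). We prove both lemmas in full. Our contribution is to observe that the weak estimate takes only a few lines and already gives the whole theorem.

## 2 Review of Dot-Product Kernels and Their Spectra

This section fixes notation for the kernels and their eigenvalues.

### 2.1 Kernels of ReLU networks

The arc-cosine functions of Cho and Saul (2009) are
$$
\kappa_0(t)=1-\frac{\arccos t}{\pi},\qquad \kappa_1(t)=t\,\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi}.
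$$
They satisfy $\kappa_1'=\kappa_0$, $\kappa_1(-1)=0$ and $\kappa_1(1)=1$. The random feature (RF) kernel and the neural tangent kernel (NTK; Jacot et al., 2018) of a network with $\ell$ layers are defined by $\kappa^1_{\rm RF}(t)=\kappa^1_{\rm NTK}(t)=t$ and
$$
\kappa^{\ell+1}_{\rm RF}=\kappa_1\circ\kappa^{\ell}_{\rm RF},\qquad 
\kappa^{\ell+1}_{\rm NTK}=\kappa^{\ell}_{\rm NTK}\cdot(\kappa_0\circ\kappa^{\ell}_{\rm RF})+\kappa^{\ell+1}_{\rm RF}. \tag{1}
$$

### 2.2 Eigenvalues as Legendre coefficients

Fix $d\ge2$, and let $P_{k,d}$ be the Legendre polynomial of degree $k$ in dimension $d$, normalized by $P_{k,d}(1)=1$. Consider the integral operator of $\kappa(x^\top y)$ for the uniform probability measure on $\mathbb S^{d-1}$. It multiplies spherical harmonics of degree $k$ by
$$
\mu_k(\kappa)=\gamma_d\int_{-1}^1\kappa(t)\,P_{k,d}(t)\,(1-t^2)^{\frac{d-3}2}\,dt,\qquad 
\gamma_d=\frac{\Gamma(\frac d2)}{\sqrt\pi\,\Gamma(\frac{d-1}2)}. \tag{2}
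$$
We take (2) as the definition of $\mu_k$, and do not assume that $\kappa$ is positive definite. Appendix A states the properties of $P_{k,d}$ that we use.

## 3 Main Result and Applications

We first state the theorem and check that it contains both versions given by Bietti and Bach. We then apply it to ReLU networks and to other kernels.

### 3.1 Statement of the theorem

**Theorem 1 (Decay from endpoint expansions).** *Let $\nu>0$ be a non-integer, and let $\kappa:[-1,1]\to\mathbb R$ be $C^\infty$ on $(-1,1)$. Suppose there are real numbers $c_{\pm1}$ and polynomials $p_{j,\pm1}$ such that, for every $j\ge0$, as $u\downarrow0$,*
$$
\frac{d^j}{du^j}\Big[\kappa\big(\pm(1-u)\big)-c_{\pm1}u^\nu\Big]=p_{j,\pm1}(u)+o(u^{\nu-j}). \tag{3}
$$
*Then, as $k\to\infty$,*
$$
\mu_k(\kappa)=\big(c_1+(-1)^kc_{-1}+o(1)\big)\,C(d,\nu)\,k^{-d-2\nu+1}, \tag{4}
$$
*where*
$$
C(d,\nu)=\frac{2^{\nu+d-2}\,\Gamma(\frac d2)\,\Gamma(\nu+\frac{d-1}2)}{\sqrt\pi\;\Gamma(-\nu)}\ne0 .
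$$
*If $\kappa$ is $C^\infty$ on the closed interval $[-1,1]$, then $\mu_k(\kappa)=O(k^{-N})$ for every $N$.*

For $j=0$, condition (3) is the pair of expansions in Theorem 1 of Bietti and Bach. For $j\ge1$, it is their assumption that the expansions can be differentiated.

Their Theorem 7 assumes more. There, the expansions consist of a polynomial, finitely many powers $u^{\nu_i}$ with $\nu_1<\nu_2<\cdots$, and an error $O(u^{\nu_1+1+\epsilon})$, with matching expansions for all derivatives. This implies (3) with $\nu=\nu_1$.

Formula (4) contains all the cases of their conclusion. Along each parity of $k$, it gives an asymptotic equivalent if $c_1+(-1)^kc_{-1}\neq0$, and the bound $o(k^{-d-2\nu+1})$ otherwise. The proof is in Appendix B.

### 3.2 Application to deep ReLU networks

Set
$$
B_d=\frac{2^{d-2}\,\Gamma(d/2)^2}{\pi^2},\qquad \rho_L=\prod_{\ell=2}^{L-1}\kappa_0\big(\kappa^\ell_{\rm RF}(-1)\big).
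$$
Then $\rho_2=1$, and $0<\rho_L\le\frac12$ for $L\ge3$.

**Corollary 2 (Deep RF and NTK decays).** *For every $L\ge2$,*
$$
\begin{aligned}
\mu_k(\kappa^L_{\rm RF})&=d\,B_d\,\big(L-1+(-1)^k\rho_L+o(1)\big)\,k^{-d-2},\\
\mu_k(\kappa^L_{\rm NTK})&=B_d\,\Big(\tfrac{L(L-1)}2+(-1)^k\rho_L+o(1)\Big)\,k^{-d}.
\end{aligned}
$$

For $L\ge3$ the constants are positive for both parities, which recovers Corollaries 2 and 3 of Bietti and Bach. The endpoint coefficients behind these formulas were computed by them and by Chen and Xu (2021). Appendix C verifies (3) by showing that the expansions are convergent series in $\sqrt u$. This replaces the appeal to $\Delta$-analyticity in the original argument.

### 3.3 Extensions

**Finite smoothness.** The proof uses derivatives only up to order $m$, where $m$ is any even integer larger than $2\nu+d-1$. It is therefore enough that $\kappa\in C^m(-1,1)$ and that (3) holds for $j\le m$.

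**Upper bounds.** If (3) holds with $O$ in place of $o$, the same proof gives $\mu_k(\kappa)=O(k^{-d-2\nu+1})$. This improves Lemma 5 of Bietti and Bach by a factor $k^2$.

**Laplace-type kernels.** For non-integer $\nu>0$, the function $e^{-c(1-t)^\nu}$ is a convergent series in $(1-t)^\nu$ and is smooth at $-1$. Thus (3) holds with $c_1=-c$ and $c_{-1}=0$. For $c\neq0$ we get $\mu_k\sim-c\,C(d,\nu)\,k^{-d-2\nu+1}$.

## 4 Exact examples

The constants can be checked independently on the circle. For $d=2$, formula (2) reads $\mu_k(\kappa)=\frac1\pi\int_0^\pi\kappa(\cos\theta)\cos k\theta\,d\theta$. Direct integration gives, for $k\ge2$,
$$
\mu_k(\kappa_0)=\frac{1-(-1)^k}{\pi^2k^2},\qquad \mu_k(\kappa_1)=\frac{2\,(1+(-1)^k)}{\pi^2(k^2-1)^2}.
$$
The first agrees with (4), since $\kappa_0$ has $\nu=\frac12$ and $c_{\pm1}=\mp\sqrt2/\pi$, and $C(2,\frac12)=-1/(\sqrt2\,\pi)$. The second agrees with Corollary 2 for $L=2$, since $B_2=\pi^{-2}$.

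## 5 Discussion

Two choices shorten the proof. Using $(1\mp t)^\nu$ as model functions, in place of $(1-t^2)^\nu$ and $t(1-t^2)^\nu$, replaces Watson's theorem with a Beta integral. Estimating the remainder at the scale $1-|t|\approx k^{-2}$ removes the loss of $k^2$, and with it the second-order expansions, the correction terms and the hypothesis they required. The estimate at this scale does not need Bessel asymptotics. Any sufficiently fast polynomial damping is enough, and further integrations by parts supply as much of it as we want.

## References

K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *Journal of Machine Learning Research*, 18, 2017.

A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021. arXiv:2009.14397.

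A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. *NeurIPS*, 2019.

L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021. arXiv:2009.10683.

Y. Cho and L. K. Saul. Kernel methods for deep learning. *NIPS*, 2009.

P. Flajolet and A. Odlyzko. Singularity analysis of generating functions. *SIAM Journal on Discrete Mathematics*, 3, 1990.

I. S. Gradshteyn and I. M. Ryzhik. *Table of Integrals, Series, and Products*. 7th edition, Academic Press, 2007.

D. Holzmüller and M. D. Schölpple. Beyond ReLU: How activations affect neural kernels and random wide networks. *AISTATS*, 2026. arXiv:2506.22429.

A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

A. Sidi. Asymptotic expansions of Legendre series coefficients for functions with endpoint singularities. *Asymptotic Analysis*, 65:175–190, 2009.

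V. Sluchak. Bounds for orthogonal expansion coefficients via weighted primitives. arXiv:2611.04067, 2026.

G. Szegő. *Orthogonal Polynomials*. 4th edition, American Mathematical Society, 1975.

H. Wang. On the deterioration of convergence rate of spectral differentiations for functions with singularities. arXiv:2501.01199, 2025.

S. Xiang. Convergence rates of spectral orthogonal projection approximation for functions of algebraic and logarithmatic regularities. arXiv:2006.01522, 2020.

S. Xiang and G. Liu. Optimal decay rates on the asymptotics of orthogonal polynomial expansions for functions of limited regularities. *Numerische Mathematik*, 145, 2020.

## A Background on Legendre Polynomials

For $t\in(-1,1)$, write
$$
s=1-t^2,\qquad \beta=\frac{d-3}2>-1,\qquad A_k=\frac{\Gamma(\beta+1)}{2^k\,\Gamma(k+\beta+1)} .
$$
We use two textbook facts, valid for all $k\ge0$ and $d\ge2$ (Atkinson and Han, 2012, Chapter 2). The first is Rodrigues' formula,
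$$
s^\beta P_{k,d}(t)=A_k\Big(-\frac d{dt}\Big)^k s^{k+\beta}, \tag{5}
$$
which also shows that $P_{k,d}(-t)=(-1)^kP_{k,d}(t)$. The second is
$$
|P_{k,d}(t)|\le1, \tag{6}
$$
which is the Cauchy–Schwarz inequality applied to the addition formula for spherical harmonics.

## B Proof of Theorem 1

We set up one integration-by-parts identity, bound the functions that appear in it (Lemma 3), and evaluate it on $(1-t)^\nu$ (Lemma 4). The theorem then follows by dominated convergence. The symbol $\lesssim$ hides constants independent of $k$ and $t$.

**Integration by parts.** For $k\geq 1$ and $0\le j\le k$, define
$$
Q_j=A_k\Big(-\frac d{dt}\Big)^{k-j}s^{k+\beta},
$$
with the dependence on $k$ left implicit. Formula (5), in degree $k-j$ and dimension $d+2j$, says that $Q_j=A_j\,s^{\beta+j}P_{k-j,\,d+2j}$. Hence (6) gives
$$
|Q_j|\le A_j\,s^{\beta+j}. \tag{7}
$$
Let $n\le k$, and let $f\in C^n(-1,1)$ be such that $s^jf^{(j)}$ is bounded for each $j\le n$. Since $Q_0=s^\beta P_{k,d}$ and $Q_j=-Q_{j+1}'$, integrating by parts $n$ times gives
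$$
\mu_k(f)=\gamma_d\int_{-1}^1f^{(n)}\,Q_n\,dt. \tag{8}
$$
Each step is justified by (7): the integrands $f^{(j)}Q_j=O(s^\beta)$ are integrable, and the boundary terms $f^{(j)}Q_{j+1}=O(s^{\beta+1})$ vanish.

**Damping away from the endpoints.** The bound (7) improves by a factor $1+k^2s$ with every two integrations.

**Lemma 3 (Damping).** *For each fixed $j\ge0$ and all $k\ge \max(j,1)$,*
$$
|Q_j|\lesssim s^{\beta+j}\,(1+k^2s)^{-\lfloor j/2\rfloor}.
$$

*Proof.* If $j\le1$ or $k^2s\le1$, this follows from (7). So let $j\ge2$ and $k^2s\ge1$, and argue by induction on $j$.

The function $W=s^{k+\beta}$ satisfies $sW'+2(k+\beta)\,tW=0$. Differentiating $n$ times by Leibniz's rule gives
$$
sW^{(n+1)}+2(k+\beta-n)\,t\,W^{(n)}+n(2k+2\beta-n+1)\,W^{(n-1)}=0 .
$$
For $n=k-j+1$, this reads
$$
(k-j+1)(k+j+d-3)\,Q_j=(2j+d-5)\,t\,Q_{j-1}-s\,Q_{j-2}.
$$
The coefficient on the left is at least $k^2/j$. The induction hypothesis therefore yields
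$$
k^2|Q_j|\lesssim|Q_{j-1}|+s\,|Q_{j-2}|\lesssim s^{\beta+j-1}(1+k^2s)^{1-\lfloor j/2\rfloor}.
$$
Divide by $k^2$ and use $1+k^2s\le2k^2s$. ∎

**Exact coefficients of the model singularity.**

**Lemma 4 (Coefficients of $(1-t)^\nu$).** *Let $g(t)=(1-t)^\nu$, where $\nu>0$ is not an integer. Then*
$$
\mu_k(g)=C(d,\nu)\,\frac{\Gamma(k-\nu)}{\Gamma(k+\nu+d-1)}\sim C(d,\nu)\,k^{-d-2\nu+1}.
$$

*Proof.* We have $g^{(j)}(t)=\frac{\Gamma(j-\nu)}{\Gamma(-\nu)}(1-t)^{\nu-j}$, so (8) applies with $n=k$. Since $Q_k=A_ks^{k+\beta}$, it gives a Beta integral:
$$
\begin{aligned}
\mu_k(g)&=\gamma_dA_k\,\frac{\Gamma(k-\nu)}{\Gamma(-\nu)}\int_{-1}^1(1-t)^{\nu+\beta}(1+t)^{k+\beta}\,dt\\
&=\gamma_dA_k\,\frac{\Gamma(k-\nu)}{\Gamma(-\nu)}\cdot 2^{k+\nu+d-2}\,\frac{\Gamma(\nu+\beta+1)\,\Gamma(k+\beta+1)}{\Gamma(k+\nu+d-1)} .
\end{aligned}
$$
The stated equality follows from $\gamma_dA_k\,2^k\,\Gamma(k+\beta+1)=\Gamma(\frac d2)/\sqrt\pi$. The equivalent follows from $\Gamma(k+a)/\Gamma(k+b)\sim k^{a-b}$. ∎

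**Conclusion of the proof.** Let
$$
r(t)=\kappa(t)-c_1(1-t)^\nu-c_{-1}(1+t)^\nu .
$$
By the parity of $P_{k,d}$,
$$
\mu_k(\kappa)=\big(c_1+(-1)^kc_{-1}\big)\,\mu_k(g)+\mu_k(r).
$$
In view of Lemma 4, it remains to show that $k^{d+2\nu-1}\mu_k(r)\to0$.

Each of the two subtracted powers is smooth at the opposite endpoint. So (3) gives $r^{(j)}=O(1)+o(s^{\nu-j})$ as $t\to\pm1$, and every $s^jr^{(j)}$ is bounded. Fix an even integer $m>2\nu+d-1$. Since $m>\nu$, we may write
$$
r^{(m)}(t)=\varepsilon(t)\,s^{\nu-m},
$$
where $\varepsilon$ is bounded on $(-1,1)$ and tends to $0$ at $\pm1$. For $k\ge m$, identity (8) with $n=m$ and Lemma 3 give
$$
|\mu_k(r)|\lesssim\int_{-1}^1|\varepsilon(t)|\,\frac{s^{\nu+\beta}}{(1+k^2s)^{m/2}}\,dt .
$$
On the two halves of the interval, substitute $t=\pm(1-x/k^2)$ with $0<x<k^2$. Then $x\le k^2s\le2x$. Since $2(\nu+\beta+1)=d+2\nu-1$, we obtain
$$
k^{d+2\nu-1}\,|\mu_k(r)|\lesssim\sum_\pm\int_0^{k^2}\Big|\varepsilon\big(\pm(1-x/k^2)\big)\Big|\,\frac{x^{\nu+\beta}}{(1+x)^{m/2}}\,dx .
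$$
The fraction is integrable on $(0,\infty)$, because $0<\nu+\beta+1<m/2$. The factor in front of it is uniformly bounded and tends to $0$ for each fixed $x$. By dominated convergence the right side tends to $0$, which proves (4).

Finally, suppose $\kappa\in C^\infty[-1,1]$. Taylor's theorem gives (3) with $c_{\pm1}=0$ for every non-integer $\nu>0$. Applying (4) with $\nu$ arbitrarily large proves the last assertion. ∎

## C Proof of Corollary 2

Put $a=\sqrt2/\pi$ and $v=\sqrt u\ge0$. Every expansion below is the beginning of a power series in $v$ that converges near $0$. Such a series can be differentiated term by term with respect to $u>0$, so its first terms establish (3) for all $j$ at once.

The identities $\arccos(1-v^2)=2\arcsin(v/\sqrt2)$, $\kappa_0(-t)=1-\kappa_0(t)$ and $\kappa_1'=\kappa_0$ give the convergent expansions
$$
\begin{aligned}
\kappa_0(1-v^2)&=1-av+O(v^3), &\qquad \kappa_1(1-v^2)&=1-v^2+\tfrac{2a}3v^3+O(v^5),\\
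\kappa_0(-1+v^2)&=av+O(v^3), &\qquad \kappa_1(-1+v^2)&=\tfrac{2a}3v^3+O(v^5).
\end{aligned} \tag{9}
$$

**Expansion at $+1$.** We claim that for $\ell\ge1$ there are convergent expansions
$$
\kappa^\ell_{\rm RF}(1-v^2)=1-v^2+\tfrac{2a}3(\ell-1)v^3+O(v^4),\qquad 
\kappa^\ell_{\rm NTK}(1-v^2)=\ell-a\tfrac{\ell(\ell-1)}2v+O(v^2).
$$
This is clear for $\ell=1$. If it holds for $\ell$, then $\kappa^\ell_{\rm RF}(1-v^2)=1-w^2$, where $w=v\sqrt{1+O(v)}=v+O(v^2)$ is a convergent series and is nonnegative for small $v$. Substituting $w$ for $v$ in the first line of (9) and using (1) gives the claim for $\ell+1$.

**Expansion at $-1$.** Let $b_\ell=\kappa^\ell_{\rm RF}(-1)$. Since $\kappa_1$ increases strictly from $0$ to $1$, we have $b_\ell\in[0,1)$ for $\ell\ge2$. We claim that for $\ell\ge2$ there are convergent expansions
$$
\kappa^\ell_{\rm RF}(-1+v^2)=b_\ell+\tfrac{2a}3\rho_\ell\,v^3+O(v^4),\qquad 
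\kappa^\ell_{\rm NTK}(-1+v^2)=\kappa^\ell_{\rm NTK}(-1)-a\rho_\ell\,v+O(v^2).
$$
For $\ell=2$, this follows from the second line of (9). Both $\kappa_0$ and $\kappa_1$ are analytic at $b_\ell$, so one step of (1) preserves convergence. The step multiplies the coefficient of $v^3$ in the first expansion by $\kappa_1'(b_\ell)$, and the coefficient of $v$ in the second by $\kappa_0(b_\ell)$. Both factors equal $\rho_{\ell+1}/\rho_\ell$, which proves the claim.

**Decays.** Theorem 1 now applies with the following data.

| Kernel | $\nu$ | $c_1$ | $c_{-1}$ |
|---|---|---|---|
| $\kappa^L_{\rm RF}$ | $3/2$ | $\frac{2a}3(L-1)$ | $\frac{2a}3\rho_L$ |
| $\kappa^L_{\rm NTK}$ | $1/2$ | $-a\frac{L(L-1)}2$ | $-a\rho_L$ |

Using $\Gamma(-\frac32)=\frac43\sqrt\pi$ and $\Gamma(-\frac12)=-2\sqrt\pi$, we find $\frac{2a}3\,C(d,\frac32)=d\,B_d$ and $-a\,C(d,\frac12)=B_d$. Substituting these into (4) gives the corollary. ∎
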